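# The Price of Rate Limits in Contextual Bandits with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of feedback graphs often cap how frequently some actions may be played. We show that, with adversarial contexts, such caps change the minimax regret even when the optimal policy already obeys them. Apple tasting moves from $\sqrt T$ to $T^{2/3}$, and with renewable quotas weakly observable graphs can move from $T^{2/3}$ to $T^{3/4}$. For large function classes, one covering program determines the minimax rate for every graph, set of limited actions and number of quota periods, up to a factor $O(\log^2T)$.

## 1 Introduction

This paper asks whether the guarantees for contextual bandits with feedback graphs survive a rate limit. Zhang et al. [2023] reduce the unconstrained problem to online regression. For adversarial contexts and realizable losses, their algorithm SquareCB.G has regret $\tilde O(\sqrt{\alpha T})$ on strongly observable graphs and $\tilde O(d^{1/3}T^{2/3})$ on weakly observable graphs, apart from regression factors. Here $\alpha$ is the independence number and $d$ is the weak domination number. They close by noting that one often wants to rate limit an action, such as the informative action of apple tasting, and they propose combining their method with contextual bandits with knapsacks.

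With adversarial contexts, a budget that binds the optimal policy can rule out sublinear regret [Immorlica et al., 2022, Slivkins et al., 2024]. We therefore study the mildest case, in which the unconstrained optimal policy respects every quota. The benchmark is then exactly that of Zhang et al., and one might expect their rates to carry over.

Apple tasting indicates why they do not. Let the informative action have quota $T/2$. In the first half of the game it is either better or worse than the other action by $\epsilon$. If it is worse there, it is very valuable in the second half, and otherwise it is useless in the second half. Distinguishing the two cases takes about $\epsilon^{-2}$ plays, and each of these may displace a valuable play later. This suggests a regret of $\min\{\epsilon T,\epsilon^{-2}\}$, which can be $T^{2/3}$.

**Contributions.** We determine the size of this effect for every deterministic graph, when the quota is issued separately in up to $M$ periods.

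- We prove a lower bound in terms of a covering program and match it up to logarithmic factors, uniformly over graphs (Theorem 3.1). The algorithm also runs with a regression oracle.
- The dichotomy between strongly and weakly observable graphs becomes a trichotomy (Corollary 3.6). The $\sqrt T$ rate survives only if every unlimited action reveals its own loss and the losses of all limited actions.
- With $N$ functions, the two worst-case rates become $(\alpha\log N)^{1/3}T^{2/3}$ and $(d\log N)^{1/4}T^{3/4}$ (Corollary 3.7).
- For reductions to regression, the exponents $2/3$ and $3/4$ are forced even by a limit of one play per two rounds (Theorem 3.8).

## 2 Problem Setting and Preliminary

There are $K$ actions and a known graph $G\in\{0,1\}^{K\times K}$. In round $t\in[T]$, the environment presents a context $x_t$ and the learner draws an action $a_t\sim p_t$. Simultaneously, the environment draws a loss vector $\ell_t\in[-1,1]^K$. The learner sees $\ell_{t,a}$ whenever $G(a_t,a)=1$. The environment may be adaptive, and the coordinates of $\ell_t$ may be dependent.

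We assume that $G$ is *observable*, meaning that every action is observed by some action. A pair of actions is *self-covering* if each of the two is observed by one of the two. The graph is *strongly observable* if every pair is self-covering, and *weakly observable* otherwise. This agrees with the definition of Alon et al. [2015].

**Other Notations.** For $y\in\mathbb R^K$, write $y(S)=\sum_{a\in S}y_a$. The standard basis vectors are $e_a$, and $S^c=[K]\setminus S$. As in Zhang et al., $d$ is the least number of actions that together observe all actions without self-loops, and $\tilde\alpha$ is the independence number of the subgraph of actions with self-loops. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $K$ and $T$, but never $\log N$.

**Realizability.** A known class $\mathcal F$ of $[-1,1]$-valued functions contains a function $f^\star$ such that $\ell_t$ has conditional mean $f^\star(x_t,\cdot)$. Let $a_t^\star$ minimize $f^\star(x_t,\cdot)$, with ties broken by a fixed rule. Put $\Delta_t(a)=f^\star(x_t,a)-f^\star(x_t,a_t^\star)$.

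**Rate Limits.** The actions are split into two nonempty sets, the *limited* actions $L$ and the *free* actions $U$. A known *schedule* partitions $[T]$ into at most $M$ intervals, called periods, and gives each period $P$ an integer quota $B_P$. Let
$$C_P=|\{t\in P:a_t\in L\}|,\qquad C_P^\star=|\{t\in P:a^\star_t\in L\}|.$$
An environment is *admissible* if $C_P^\star\le B_P$ for every $P$, almost surely.

**Regret.** We charge one unit for each play above quota:
$$\mathbf{Reg}=\sum_{t=1}^T\Delta_t(a_t),\qquad \mathbf{Cost}=\mathbf{Reg}+\sum_P(C_P-B_P)^+.$$
A lower bound on the cost is therefore also a lower bound on the regret under hard quotas. The minimax value is
$$\mathcal R=\sup_{|\mathcal F|\le N,\ \text{schedule}}\ \ \inf_{\text{learner}}\ \ \sup_{\text{admissible environment}}\mathbb E[\mathbf{Cost}].$$

**Regression Oracle.** The oracle of Zhang et al. predicts with a function in $\mathrm{conv}(\mathcal F)$ and then receives the observed losses. On every sequence, its total square loss on these observations exceeds that of the best $f\in\mathcal F$ by at most $\mathbf{Reg}_{\mathsf{Sq}}$.

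## 3 Lower Bounds and Algorithms

All proofs for this section are in Appendix A.

### 3.1 Minimax Cost via a Covering Program

Fix $\epsilon\in(0,1]$ and put $\mu=\min\{M,1/\epsilon\}$. A vector $y\in\mathbb R^K_{\ge0}$ *covers* a set $S$ if $(G^\top y)_a\ge1$ for all $a\in S$. For $|S|\ge2$, its price is
$$c_S(y)=\mu_S\big(\epsilon\,y(S)+y(S^c)\big)+\mathbb 1\{S\not\subseteq L\}\,y(S\cap L),\qquad 
\mu_S=\begin{cases}\mu&\text{if }|S\cap L|=1,\\1&\text{otherwise.}\end{cases}$$
Define
$$\Gamma(\epsilon)=\max_{|S|\ge2}\ \min_{y\text{ covers }S}c_S(y),\qquad 
\epsilon_\star=\max\{\epsilon\in(0,1]:\epsilon^3T\le\Gamma(\epsilon)\log N\}.$$

Think of $S$ as a set of nearly tied actions. Exploration costs $\epsilon$ inside $S$ and $1$ outside it. Playing a limited action costs a further unit if a free action might be optimal. The factor $\mu$ appears because a learner who believes that a limited action is best must confirm this again in every period.

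The function $\Gamma$ is continuous and $\Gamma(\epsilon)/\epsilon$ is nonincreasing. Every cover has mass at least one, so $\Gamma(\epsilon)\ge\mu\epsilon$.

**Theorem 3.1.** *There are universal constants $c,C,T_0>0$ such that, for every $G$, $L$ and $M$, every $T\ge T_0$ and every $N\ge(100KT)^8$,*
$$c\,\epsilon_\star T\ \le\ \mathcal R\ \le\ C\,\epsilon_\star T\log^2T.$$

### 3.2 Lower Bound

**Theorem 3.2.** *Let $N\ge(100KT)^8$ and $1000/T\le\epsilon\le1/8$. If $14000\,\epsilon^3T<\Gamma(\epsilon)\log N$, then $\mathcal R\ge\epsilon T/1000$. This holds already for oblivious environments.*

Each period of the construction begins with near ties. It ends with just enough valuable rounds to use up the quota of the optimal policy, so every unnecessary limited play costs one unit.

The factor $\log N$ needs care. If we split the game into independent subproblems, the learner could save quota in one and spend it on exploring another. We instead use one null function and many alternatives whose mixture is hard to distinguish from it.

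### 3.3 A Matching Algorithm

The algorithm receives a forecast $\hat f_t\in[-1,1]^K$ in each round. We measure its error by
$$\mathrm{err}_t=\max_a\ (G^\top p_t)_a\big(\hat f_t(a)-f^\star(x_t,a)\big)^2.$$
The main idea is to save quota in advance. If the total error is bounded, then only a bounded number of rounds can wrongly favor a limited action by a given margin. In each period, and at each scale of the margin, the algorithm declines enough early opportunities to pay for all of these mistakes.

> **Algorithm 1.** Input: $\epsilon\in(0,1]$, an error bound $H\ge1$, and any $\Gamma\ge\Gamma(\epsilon)$.
>
> Set $J=\lceil\log_2(2/\epsilon)\rceil$, $\ \epsilon_k=2^k\epsilon$, $\ \gamma=4(J+1)\Gamma/\epsilon^2$ and $r_k=1/(\gamma\epsilon_k)$.
> Set $s_j=2\lfloor16\gamma H/(\mu\epsilon_j)\rfloor$ if $M\le1/\epsilon$, and $s_j=0$ otherwise.
> Let $y^S$ denote a cheapest cover of $S$, with $y^S=0$ if $|S|=1$.
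>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and $\hat f_t$. Let $\hat a$ minimize $\hat f_t$ over $[K]$, and let $\hat u$ minimize it over $U$.
> 2. Put $g(a)=\hat f_t(a)-\hat f_t(\hat a)$, $\ S_k=\{a:g(a)\le\epsilon_k\}$ and $V_k=\{\hat a\}\cup(S_k\cap U)$. The *level* of the round is the least $j\ge0$ with $\hat u\in S_j$.
> 3. The round is *saving* if $j\ge1$ and it is among the first $s_j$ rounds of level $j$ in its period. If $j=0$ or the round is saving, set $(b,k_0)=(\hat u,j)$. Otherwise set $(b,k_0)=(\hat a,0)$.
> 4. Play $a_t\sim p_t=z+(1-\|z\|_1)e_b$, where
> $$z=\sum_{k=k_0}^Jr_k\,y^{S_k}+\mathbb 1\{j\ge1\}\sum_{k=j}^J\mu r_k\,y^{V_k}.$$

Each round solves at most $2(J+1)$ linear programs. The values of the quotas are never used.

**Theorem 3.3.** *If $\sum_t\mathrm{err}_t\le H$ with probability at least $1-1/T$, then Algorithm 1 guarantees*
$$\mathbb E\Big[\mathbf{Reg}+\sum_P(C_P-C_P^\star)^+\Big]=O\Big(\epsilon T+\frac{J^2\,\Gamma H}{\epsilon^2}\Big).$$

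**Lemma 3.4.** *A regression oracle satisfies this hypothesis with $H=2\mathbf{Reg}_{\mathsf{Sq}}+64K\log T$. If $|\mathcal F|\le N$ and $N\ge2$, there is a randomized forecaster, not necessarily efficient, that satisfies it with $H=48\log(NT)$.*

**Corollary 3.5 (Hard quotas).** *Suppose that $|U|=1$ or that the induced graph $G[U]$ is observable. Then there is a learner that never exceeds a quota and whose expected regret, in every admissible environment, is at most twice the bound of Theorem 3.3 plus the regret bound of SquareCB.G on $G[U]$. The last term is zero if $|U|=1$.*

### 3.4 Rates

In the next two corollaries, $T$ and $N$ are as in Theorem 3.1 and $\log N\le T$.

**Corollary 3.6 (Trichotomy).** *Fix $G$ and $L$, and let constants depend on $K$.*

1. *If $G$ is strongly observable and every free action observes itself and all of $L$, then*
$$\mathcal R=\tilde\Theta\big(\min\{\sqrt{MT\log N},\ T^{2/3}\log^{1/3}N\}\big).$$
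2. *If case 1 fails but every pair $\{l,u\}$ with $l\in L$ and $u\in U$ is self-covering, then*
$$\mathcal R=\tilde\Theta\big(T^{2/3}\log^{1/3}N\big).$$
3. *Otherwise,*
$$\mathcal R=\tilde\Theta\big(\min\{T^{2/3}(M\log N)^{1/3},\ T^{3/4}\log^{1/4}N\}\big).$$

*Under the hypothesis of Corollary 3.5, the minimax regret with hard quotas has the same rates.*

**Corollary 3.7.** *For all $L$ and $M$, strongly observable graphs satisfy*
$$\mathcal R=\tilde O\big((\alpha\log N)^{1/3}T^{2/3}\big),$$
*and weakly observable graphs satisfy*
$$\mathcal R=\tilde O\big((d\log N)^{1/4}T^{3/4}+(\tilde\alpha\log N)^{1/3}T^{2/3}\big).$$
*For every value of $\alpha$, respectively $d$, up to $T/\log N$, some choice of $(G,L,M)$ attains the bound up to logarithmic factors.*

### 3.5 Reductions to Regression with Short Periods

Theorem 3.2 uses long periods. For algorithms designed like SquareCB.G, periods of length two suffice. Call a learner a *reduction* if it accesses $\mathcal F$ only through an oracle, to which it feeds the losses that it observes. It may choose $p_t$ as any function of the predictions and the history.

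**Theorem 3.8.** *Let $T$ be even, let $20\le\rho\le T$, and let every period have length two and quota one. For every $G$, $L$ and reduction, there are a class of at most two functions, an oracle with $\mathbf{Reg}_{\mathsf{Sq}}\le\rho$ and an admissible oblivious environment such that $\mathbb E[\mathbf{Cost}]=\Omega(\rho^{1/3}T^{2/3})$. In case 3 of Corollary 3.6, the bound is $\Omega(\rho^{1/4}T^{3/4})$.*

For a fixed graph, Algorithm 1 with $M=T$ matches both bounds up to logarithmic factors. Algorithms that know $\mathcal F$ can do polynomially better here. With full information and an oblivious environment, run Hedge over the greedy policies of $\mathcal F$, draw one policy per period, and include the charge for excess plays in each policy's loss. This has cost $O(\sqrt{T\log N})$.

## 4 Examples with Closed-Form Rates

The program can be evaluated directly on the standard graphs. The calculations are in Appendix B. In the inventory graph, level $i$ reveals all levels $j\le i$. The cops-and-robbers graph is the clique without self-loops.

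| Graph | Limited actions | $\Gamma(\epsilon)$ | $M=1$ | $M=T$ |
|---|---|---|---|---|
| Full information | any | $\mu\epsilon$ | $T^{1/2}$ | $T^{2/3}$ |
| Inventory | lowest levels | $\mu\epsilon$ | $T^{1/2}$ | $T^{2/3}$ |
| Inventory | highest levels | in $[1,2]$ | $T^{2/3}$ | $T^{2/3}$ |
| Apple tasting | informative action | $1+\mu\epsilon$ | $T^{2/3}$ | $T^{2/3}$ |
| Cops-and-robbers | any | in $[1,3]$ | $T^{2/3}$ | $T^{2/3}$ |

All of these graphs are strongly observable with $\alpha=1$. Thus the independence number does not determine even the exponent of $T$.

**Bandit Graph.** For $G=I$ and $T\ge K\log N$, Theorem 3.1 gives, uniformly in $K$,
$$\mathcal R=\tilde\Theta\Big((|L|\log N)^{1/3}T^{2/3}+\min\big\{\sqrt{M|U|T\log N},\ (|U|\log N)^{1/3}T^{2/3}\big\}\Big).$$

## 5 Related Work

Apple tasting is due to Helmbold et al. [2000] and feedback graphs to Mannor and Shamir [2011]. Alon et al. [2015] classified the unconstrained rates. Chen et al. [2021] used fractional domination, and Kocák and Carpentier [2023] balanced exploration inside and outside a set of near-optimal actions. The term $\epsilon y(S)+y(S^c)$ in our program follows these ideas. Switching costs also change which graphs allow $\sqrt T$ regret [Cesa-Bianchi et al., 2026], through a different mechanism.

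Contextual bandits with knapsacks begin with Badanidiyuru et al. [2014]. For i.i.d. contexts and budgets linear in $T$, Slivkins et al. [2024] and Han et al. [2023] obtain $\tilde O(\sqrt T)$ regret with regression oracles. Our result for $G=I$ shows that this fails for adversarial contexts even when the budget does not bind. Ending a period with valuable rounds adapts the spend-or-save construction of Immorlica et al. [2022].

Closest to our setting, Sarkar and Sinha [2026] treat constrained contextual bandits with adversarial contexts by regression. They mainly consider benchmarks that are feasible in each round, and their results for long-term budgets concern budgets of size $o(T)$. Braverman et al. [2026] bound regret by the distance between the experts' spending patterns, which we do not restrict. Aggarwal [2026] proves a tradeoff between regret and violation caused by noisy constraint values, whereas consumption is known exactly in our model.

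Hiding one expert among many with random signs, and bounding a second moment of the mixture, appears in Ito [2024] and Chase et al. [2025]. The forecaster in Lemma 3.4 combines defensive forecasting [Vovk et al., 2005] with the minimax approach to calibration [Foster and Hart, 2021].

## 6 Discussion

The guarantees of Zhang et al. do not in general extend to rate limits, and $\Gamma$ measures the loss. Several questions remain. We have not determined whether a logarithmic factor is needed in Theorem 3.1. Our lower bound for general learners requires $\log N\gtrsim\log(KT)$. It also takes the worst schedule with at most $M$ periods, so the value for a prescribed schedule with small quotas or short periods is open. Section 3.5 shows that reductions to regression cannot always attain that value.

## A Omitted Details in Section 3

### A.1 Proof of Theorem 3.2

Put
$$n=\lceil\sqrt N\rceil,\qquad\theta=\frac{\log n}{1000\,\epsilon^2},\qquad R=\frac{\epsilon T}{1000}\ge1,\qquad\beta=\frac{\epsilon T}{\theta}.$$
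We build one problem for each set $S$ with $|S|\ge2$, each $b\in S$ and each positive integer $m\le\mu$.

**The schedule.** Let $h=\lfloor T/(2m)\rfloor$, so that $h\ge T/(4m)\ge\epsilon T/4$. There are $m$ periods, each of length $2h$ and quota $h$. Leftover rounds are appended to the last period. The first $h$ rounds of a period form its *probe*. In a probe round of period $P$ the context is $(P,\sigma_t)$, where $\sigma_t$ is drawn afresh and uniformly from $\{\pm1\}^n$.

**The class.** On probe contexts, the null function $f_0$ equals $0$ at $b$, $\epsilon$ on $S\setminus\{b\}$, and $1$ outside $S$. A *direction* is a vector $v=e_a$ or $v=e_a-e_{a'}$ with distinct $a,a'\in S$. For $i\in[n]$, the alternative $f_{P,v,i}$ equals $f_0+2\epsilon\sigma_iv$ on the contexts $(P,\sigma)$ and equals $f_0$ elsewhere. The class has at most $TK^2n\le N$ members.

All functions agree on two further contexts. On $x^L$, limited actions have loss $0$ and free actions have loss $1$. On $x^U$ the roles are reversed. These losses are deterministic.

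**The losses in a probe.** Under $f_0$, the losses are independent signs with the given means. For $a\in S$, let $\xi_a=\ell_a/(1+f_0(a)\ell_a)$. Under the null law,
$$\mathbb E\xi_a=0,\qquad\mathbb E[\ell_a\xi_a]=1,\qquad\mathbb E\xi_a^2\le\tfrac{64}{63},\qquad|\xi_a|\le\tfrac87.$$
Under $f_{P,v,i}$, the loss vector in the probe of $P$ has density $1+2\epsilon\sigma_{t,i}\langle v,\xi\rangle$ with respect to the null law. This density is positive and gives the correct means. The other probes use the null law.

**The end of a period.** Suppose that the optimal policy makes $Q^\star$ limited plays in the probe. The environment then presents $x^L$ exactly $h-Q^\star$ times and fills the rest of the period with $x^U$. This environment is admissible and oblivious.

Suppose the learner makes $Q$ limited plays in the probe and plays a free action in $s$ of the $x^L$ rounds. It pays $s$ in regret and exceeds the quota by at least $Q-Q^\star-s$. Hence
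$$\text{cost of the period}\ \ge\ \text{regret in its probe}+(Q-Q^\star)^+.\tag{1}$$

Fix a learner, a period $P$ and a direction $v$, and number the probe rounds of $P$ by $1,\dots,h$. Let $\mathbb P_0$ be the law under $f_0$. Let $\bar{\mathbb P}$ be the joint law of a uniform index $i$ and the game under $f_{P,v,i}$.

**Lemma A.1.** *Let $\tau\le h$ be a stopping time of the learner's history. Let $O$ count the rounds $t\le\tau$ in which an action in the support of $v$ is observed. Suppose $\mathbb E_0O\le\theta$.*

*(a) Every event $\mathcal E$ determined by the history up to $\tau$ satisfies $\bar{\mathbb P}(\mathcal E)\ge\mathbb P_0(\mathcal E)-0.03$.*

*(b) If $\tau=h$, then for all $t\le h$, $A\subseteq[K]$ and $s\in\{\pm1\}$,*
$$\bar{\mathbb P}(a_t\in A,\ \sigma_{t,i}=s)\ge\tfrac12\mathbb P_0(a_t\in A)-0.03.$$

*Proof.* Let $k=\lceil\log n/(18\epsilon^2)\rceil$. Let $\nu$ be the $k$-th probe round in which the support of $v$ is observed, or $\infty$ if there is none. Markov's inequality gives $\mathbb P_0(\nu\le\tau)\le0.018$.

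Put $\zeta_t=\sum_{a\in S}G(a_t,a)v_a\xi_{t,a}$. The likelihood ratio of the history under $f_{P,v,i}$, stopped at $\nu$, is
$$Z_{i,t}=\prod_{t'\le t\wedge\nu}(1+2\epsilon\sigma_{t',i}\zeta_{t'}).$$
Under $\mathbb P_0$, condition on the past, $\sigma_t$ and $a_t$. Then $2\epsilon\zeta_t$ has mean zero and second moment at most $9\epsilon^2$, and it vanishes unless the support of $v$ is observed. So $Z_{i,t}^2$, divided by one factor $1+9\epsilon^2$ for each such observation up to $t\wedge\nu$, is a supermartingale. This gives
$$\mathbb E_0Z_{i,t}^2\le(1+9\epsilon^2)^k\le2\sqrt n.$$

Let $\bar Z_t=\frac1n\sum_iZ_{i,t}$ and $D_t=\frac1n\sum_iZ_{i,t-1}\sigma_{t,i}$. The signs $\sigma_{t,i}$ are independent of each other and of the past, so $\mathbb E_0D_t^2\le2/\sqrt n$. The martingale $\bar Z$ has increments $\mathbb 1\{t\le\nu\}\,2\epsilon\zeta_tD_t$. At every stopping time $\tau'\le h$ we therefore have
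$$\mathbb E_0(\bar Z_{\tau'}-1)^2\le18\epsilon^2h/\sqrt n\le T/\sqrt n.$$
Since $\sqrt n\ge10^4T^2$, both $\mathbb E_0|\bar Z_{\tau'}-1|$ and $\mathbb E_0|D_t|$ are at most $0.01$. The two claims now follow from
$$\bar{\mathbb P}(\mathcal E)\ge\mathbb E_0\big[\mathbb 1\{\mathcal E,\ \nu>\tau\}\,\bar Z_\tau\big]$$
and
$$\bar{\mathbb P}(a_t\in A,\ \sigma_{t,i}=s)\ge\mathbb E_0\Big[\mathbb 1\{a_t\in A,\ \nu\ge t\}\,\frac{\bar Z_{t-1}+sD_t}2\Big].\qquad\square$$

Suppose now that each of our problems has a learner whose expected cost is at most $R$ in all of its environments. We use these learners to construct a cover of price at most $7\beta$ for every $S$. This gives $\Gamma(\epsilon)\le7\beta\le14000\,\epsilon^3T/\log N$, contradicting the hypothesis.

**Step 1: one period.** Take $m=1$, and choose $b$ to be free if $S\not\subseteq L$. Let $y_a$ be the expected number of plays of $a$ in the probe under $f_0$. If $b$ is free then $Q^\star=0$, so (1) gives
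$$\epsilon y(S)+y(S^c)+\mathbb 1\{S\not\subseteq L\}\,y(S\cap L)\le\epsilon h+R\le\epsilon T.\tag{2}$$

Suppose $(G^\top y)_a\le\theta$ for some $a\in S$, and take $v=e_a$. For one value of $\sigma_{t,i}$, action $b$ has gap $\epsilon$. For the other value, every action except $b$ has gap at least $\epsilon$. Apply Lemma A.1(b) with $A=\{b\}$ and the first value, and with the complement of $\{b\}$ and the second. The expected regret under $\bar{\mathbb P}$ is then at least $0.44\,\epsilon h>R$, which is impossible.

So $y/\theta$ covers $S$. If $|S\cap L|\ne1$, its price is at most $\beta$ by (2).

**Step 2: many periods.** Now let $S\cap L=\{l\}$, and take $b=l$ and $m=\lfloor\mu\rfloor$. Under $f_0$, some period $P$ has expected probe regret at most $R/m$. Let $y$ now denote the expected play counts in that probe. Every action except $l$ has gap at least $\epsilon$, and $\mu\le2m$. Therefore
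$$h-y_l\le\frac R{m\epsilon}\le\frac h{250},\qquad\mu\big(\epsilon y(S)+y(S^c)\big)\le2m\epsilon h+2R\le2\epsilon T.\tag{3}$$

Suppose $(G^\top y)_a\le\theta$ for some $a\in S$, and take $v=e_a$. The optimal action is limited for exactly one value of $\sigma_{t,i}$, so $\bar{\mathbb E}Q^\star=h/2$. Summing Lemma A.1(b) over both signs and all rounds gives $\bar{\mathbb E}Q\ge y_l-0.06h\ge0.93h$. By (1), the expected cost is at least $0.43h>R$, which is impossible.

So $y/\theta$ covers $S$. Its mass is at least one, so (3) also gives $\mu\epsilon\le2\beta$. Because $G$ has entries in $\{0,1\}$, truncating the $l$-th coordinate at $1$ leaves a cover. Its price is at most $2\beta+1$. This is at most $3\beta$ if $\beta\ge1$.

**Step 3: the case $\beta<1$.** For any free action $u$, Step 1 applied to $\{l,u\}$ gives a cover with mass less than one outside $u$. Hence every free action observes both itself and $l$.

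Return to the problem and period of Step 2. Let $q=\lceil2R\rceil$, so that $q\le3R\le0.012h$. Let $\mathcal E$ be the event that $l$ is played at least $q$ times in the probe. Let $\tau$ be the round of the $q$-th such play, or $h$ if there is none. By (3) and Markov's inequality, $\mathbb P_0(\mathcal E)\ge0.99$. Let $y'$ be the expected play counts up to $\tau$ under $f_0$. Then $y'\le y$ and $y'_l\le q$.

Suppose that two distinct actions $a,a'\in S\setminus\{l\}$ satisfy $(G^\top y')_a\le\theta/2$ and $(G^\top y')_{a'}\le\theta/2$. Take $v=e_a-e_{a'}$. In every probe round of $P$, one of $a,a'$ has mean $-\epsilon$, so $Q^\star=0$. By Lemma A.1(a) and (1), the expected cost is at least $0.96q>R$, which is impossible.

Thus there is a free action $u\in S$ such that $2y'/\theta$ covers $S\setminus\{l,u\}$. The vector $2y'/\theta+e_u$ covers all of $S$, at price at most
$$\frac{2(2\epsilon T+3R)}\theta+\mu\epsilon\le7\beta.\qquad\square$$

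### A.2 Proof of Theorem 3.3

Fix a round, and note that $S_J=[K]$. If $j\ge1$ then $\hat a\in L$, so for $k\ge j$ the set $V_k$ contains exactly one limited action and at least one free action.

Each of the at most $2(J+1)$ summands $z'$ of $z$ is attached to an index $k\ge k_0$ and a set $S\in\{S_k,V_k\}$ contained in $S_k$. By the definition of the price,
$$\epsilon z'(S)+z'(S^c)\le r_k\Gamma=\frac{2^{-k}\epsilon}{4(J+1)}.\tag{4}$$
In particular $\|z\|_1\le1/(J+1)\le1/2$, so $p_t$ is a distribution.

**Regret.** We claim that for $k\ge k_0$ and $a\in S_k$,
$$\Delta_t(a)\le\tfrac32\epsilon_k+2\gamma\,\mathrm{err}_t.\tag{5}$$
We may assume $a\ne a_t^\star$. Let $k'\ge k$ be least with $a_t^\star\in S_{k'}$. Then $|S_{k'}|\ge2$, so each of the two actions is observed with probability at least $r_{k'}$. The forecast error $\delta$ of either action satisfies
$$|\delta|\le\epsilon_{k'}/4+\delta^2/\epsilon_{k'}\le\epsilon_{k'}/4+\gamma\,\mathrm{err}_t.$$
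Hence $\Delta_t(a)\le\epsilon_k-g(a_t^\star)+\epsilon_{k'}/2+2\gamma\,\mathrm{err}_t$. Either $k'=k$ or $g(a_t^\star)>\epsilon_{k'}/2$, and (5) follows in both cases.

For each summand, apply (5) inside its set and $\Delta_t\le2$ outside it. By (4),
$$\tfrac32\epsilon_kz'(S)+2z'(S^c)\le\frac{\epsilon}{2(J+1)}.$$
Since $b\in S_{k_0}$, we obtain
$$\langle p_t,\Delta_t\rangle\le\tfrac32\epsilon_{k_0}+\epsilon+2\gamma\,\mathrm{err}_t.$$
We have $k_0=0$ except in saving rounds. The sum of $\epsilon_{k_0}$ over saving rounds is at most $\sum_{j=1}^JMs_j\epsilon_j\le32J\gamma H$. The event $\sum_t\mathrm{err}_t>H$ contributes $O(1)$ to all expectations in this proof. Thus $\mathbb E[\mathbf{Reg}]=O(\epsilon T+J\gamma H)$.

**Use of the quota.** Suppose $j=0$ or the round is saving. Then every set used in $z$ contains the free action $\hat u$, so its cover has mass at most $\Gamma$ on $L$. Since $\sum_kr_k\Gamma\le\epsilon/4$,
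$$p_t(L)\le\epsilon/4\ \text{ at level }0,\qquad p_t(L)\le\mu\epsilon/2\le1/2\ \text{ in saving rounds.}\tag{6}$$

Call a round *misleading* if its level is $j\ge1$ and $a_t^\star\in U$. In such a round, let $k$ be least with $a_t^\star\in S_k$. Then $k\ge j$ and $g(a_t^\star)>\epsilon_k/2$. So one of $\hat a,a_t^\star$ has forecast error above $\epsilon_k/4$. Both lie in $V_k$, which gives
$$\mathrm{err}_t\ge\mu r_k\epsilon_k^2/16\ge\mu\epsilon_j/(16\gamma).$$
When $\sum_t\mathrm{err}_t\le H$, there are consequently at most $\lfloor16\gamma H/(\mu\epsilon_j)\rfloor$ misleading rounds of level $j$, and at most $16\gamma H/(\mu\epsilon)$ in total.

*Case $M>1/\epsilon$.* Here $\mu\epsilon=1$. The sum $\sum_P(C_P-C_P^\star)^+$ is at most the number of rounds with $a_t\in L$ and $a_t^\star\in U$. Each such round has level $0$ or is misleading. Their expected number is therefore at most $\epsilon T/4+16\gamma H+O(1)$.

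*Case $M\le1/\epsilon$.* Put $\delta_t=p_t(L)-\mathbb 1\{a_t^\star\in L\}$, and suppose $\sum_t\mathrm{err}_t\le H$. Consider the rounds of level $j\ge1$ in period $P$, and let $m_{P,j}$ of them be misleading. If all of these rounds are saving, (6) gives $\sum\delta_t\le\mu\epsilon\,m_{P,j}$ over them. Otherwise exactly $s_j$ of them are saving, and
$$\sum\delta_t=m_{P,j}-\sum\big(1-p_t(L)\big)\le m_{P,j}-s_j/2\le0.$$
Adding the rounds of level $0$, we get
$$\sum_P\Big(\sum_{t\in P}\delta_t\Big)^+\le\epsilon T/4+16\gamma H.$$
Finally, $C_P-\sum_{t\in P}p_t(L)$ is a martingale sum with variance at most $|P|$. The expected absolute values of these sums total at most
$$\sqrt{MT}\le\epsilon T+M/\epsilon\le\epsilon T+\Gamma/\epsilon^2,$$
where we used $\Gamma\ge\mu\epsilon=M\epsilon$. $\square$

### A.3 Proofs of Lemma 3.4 and Theorem 3.1

**Regression oracle.** Let $Y_t$ be the oracle's square loss in round $t$ minus that of $f^\star$. Its conditional mean is
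$$v_t=\sum_a(G^\top p_t)_a\big(\hat f_t(a)-f^\star(x_t,a)\big)^2\ge\mathrm{err}_t.$$
Also $|Y_t|\le4K$, and Cauchy–Schwarz bounds the conditional mean of $Y_t^2$ by $16Kv_t$. Take $\eta=1/(32K)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(\eta\sum_t(v_t/2-Y_t))$ is a supermartingale. Markov's inequality and $\sum_tY_t\le\mathbf{Reg}_{\mathsf{Sq}}$ give the claim.

**Finite class.** Given the past and $x_t$, each candidate forecast $\phi\in[-1,1]^K$ determines the observation probabilities $W(\phi)=G^\top p_t$ of Algorithm 1. For $f\in\mathcal F$, let $a=a(f,\phi)$ maximize $W_a(\phi)(f(x_t,a)-\phi_a)^2$. When the forecast is $\phi$, put
$$X_t(f)=\tfrac1{16}\,G(a_t,a)\,(f(x_t,a)-\phi_a)(\ell_{t,a}-\phi_a),\qquad w_t(f)=\prod_{t'\le t}(1+X_{t'}(f)).$$
The learner can compute these quantities, and $|X_t(f)|\le1/4$.

If $\ell_t$ has mean $\bar\ell$, the expected increase of $\sum_fw(f)$ is $\langle\psi(\phi),\bar\ell-\phi\rangle$ for a vector $\psi(\phi)$ that does not depend on $\bar\ell$. There are finitely many candidates $\bar\ell=f(x_t,\cdot)$. Against any mixture of them, setting $\phi$ to the mixture's mean makes the expected increase zero. By the minimax theorem, some finitely supported distribution of $\phi$ makes it at most $1/T$ for every candidate. Draw $\hat f_t$ from this distribution. Then $\mathbb E\,w_T(f^\star)\le N+1$.

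Given the past and $\hat f_t$, the variable $X=X_t(f^\star)$ has mean $\mathrm{err}_t/16$ and second moment at most $\mathrm{err}_t/64$. Since $(1+X)^{-1}\le1-X+\frac43X^2$, the conditional mean of $(1+X)^{-1}$ is at most $e^{-\mathrm{err}_t/24}$. Hence $\mathbb E[e^{\sum_t\mathrm{err}_t/24}/w_T(f^\star)]\le1$. Cauchy–Schwarz gives
$$\mathbb E\,e^{\sum_t\mathrm{err}_t/48}\le\sqrt{N+1}\le N,$$
and Markov's inequality proves the lemma. $\square$

*Proof of Theorem 3.1.* Since $\Gamma(\epsilon)\ge\epsilon$, we have $\epsilon_\star\ge T^{-1/2}$. For the lower bound, take $\epsilon=\epsilon_\star/120$. Monotonicity of $\Gamma(\epsilon)/\epsilon$ gives $14400\,\epsilon^3T\le\Gamma(\epsilon)\log N$. So Theorem 3.2 applies once $T$ exceeds a universal constant.

The upper bound is trivial if $\epsilon_\star=1$. Otherwise $\epsilon_\star^3T=\Gamma(\epsilon_\star)\log N$. Apply Theorem 3.3 with $\epsilon=\epsilon_\star$, $\Gamma=\Gamma(\epsilon_\star)$ and $H=48\log(NT)\le96\log N$, and use $C_P^\star\le B_P$. $\square$

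### A.4 Proofs of the Corollaries

*Proof of Corollary 3.5.* In each period $P$, run Algorithm 1 until the quota is used up, and let $P'$ be the rounds played so far. Then pause it and its forecaster, and finish the period with a separate copy of SquareCB.G on $G[U]$. Both keep their state across periods. If $|U|=1$, simply play the free action.

In the rest of the period, the optimal action is limited at most $B_P-C^\star_{P'}=C_{P'}-C^\star_{P'}$ times. Each such round adds at most $2$ to the regret against the best free action. The proofs of Theorem 3.3 and Lemma 3.4 apply unchanged to the prefixes $P'$, which end at stopping times. The analysis of SquareCB.G sums a bound for each round, so it applies to the remaining rounds. $\square$

*Proof of Corollary 3.6.* We compute $\Gamma(\epsilon)$ up to factors depending on $K$.

In case 1, cover $S$ by the indicator of $S\cap U$ if this set is nonempty, and by the indicator of $S$ otherwise. This gives $\mu\epsilon\le\Gamma\le K\mu\epsilon$.

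In case 2, a set with $|S\cap L|=1$ is covered by its own indicator, and any other set is covered by the all-ones vector. So $\Gamma\le2K$. Since case 1 fails, either some pair is not self-covering, or some pair $\{l,u\}$ needs unit mass outside $u$. Either way $\Gamma\ge1$.

In case 3, some pair $\{l,u\}$ needs unit mass outside the pair. Together with the all-ones cover, this gives $\mu\le\Gamma\le2K\mu$.

Solving $\epsilon^3T=\Gamma(\epsilon)\log N$ gives the three rates.

For hard quotas, use Corollary 3.5 with Lemmas C.2 and C.3. The extra term is $\tilde O(\sqrt{T\log N})$ if $G[U]$ is strongly observable. If $G[U]$ is weakly observable, the extra term is $\tilde O(T^{2/3}\log^{1/3}N)$ and case 1 is excluded. $\square$

*Proof of Corollary 3.7.* By Lemma C.1, the actions of $S$ with self-loops can be covered from inside $S$ with mass at most $2\tilde\alpha\le2\alpha$. A unit of mass has price at most $2$ inside $S$ and at most $2\mu$ anywhere.

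In a strongly observable graph, any two actions of $S$ cover the remaining actions, so $\Gamma\le4\alpha+4$. In a weakly observable graph, $d$ actions cover them, so $\Gamma\le4\tilde\alpha+2d/\epsilon$. Theorem 3.1 gives the upper bounds.

For tightness in $\alpha$, use apple tasting if $\alpha=1$. Otherwise use $G=I$ with $K=\alpha$ and one free action, where $\Gamma\ge\alpha-1$.

For tightness in $d$, take $d$ free actions without self-loops, each observed only by its own additional free action with a self-loop. Add one isolated limited action with a self-loop, so that $\tilde\alpha=d+1$. Let $S$ consist of the limited action and the $d$ actions without self-loops. With $M=T$, this set gives $\Gamma(\epsilon)\ge d/\epsilon$ for $\epsilon\ge1/T$. $\square$

### A.5 Proof of Theorem 3.8

Fix $l\in L$, $u\in U$, $a\in\{l,u\}$ and $\epsilon\le1/2$. In the first round of each period, the context is the index of the period. On these contexts, $f_0$ equals $0$ at $l$, $\epsilon$ at $u$, and $1$ elsewhere.

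Obtain $f^\star$ by *flipping* each period independently with probability $\epsilon$. A flip moves the mean of $a$ by $2\epsilon$ so that $u$ becomes optimal. Losses in first rounds are independent signs. The second context is $x^L$ in flipped periods and $x^U$ otherwise, as in Appendix A.1. This environment is admissible. Let $\mathcal F=\{f_0,f^\star\}$.

The oracle predicts $f_0$ until its square loss exceeds that of $f^\star$ by at least $\rho/2$. It then *switches* to a fresh run of exponential weights. The two functions differ on only one action, so by Lemma C.2 its regret on every sequence is at most $\rho/2+4+8\log2\le\rho$.

Before the switch, the first action of a period is independent of that period's flip. Playing $l$ costs at least $1$ if there is a flip, by (1). Any other action costs at least $\epsilon$ if there is none. Each such period therefore has expected cost at least $\epsilon/2$, and
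$$\mathbb E[\mathbf{Cost}]\ge\frac{\epsilon T}4\,\mathbb P(\text{no switch}).\tag{7}$$

Let $O$ count the first rounds of periods, up to the switch, in which $a$ is observed. In each of them, the oracle's excess loss has conditional mean $4\epsilon^3$ and second moment at most $64\epsilon^3$. In all other rounds it is zero. A switch requires either the sum of the conditional means or the martingale part to reach $\rho/4$. The inequalities of Markov and Chebyshev give
$$\mathbb P(\text{switch})\le\Big(\frac{16}\rho+\frac{1024}{\rho^2}\Big)\epsilon^3\,\mathbb EO\le\frac{70\,\epsilon^3\,\mathbb EO}\rho.$$

Since $O\le T/2$, the choice $\epsilon=(\rho/(70T))^{1/3}$ makes this probability at most $1/2$. Then (7) gives cost at least $\epsilon T/8$.

In case 3, choose $l,u,a$ so that neither $l$ nor $u$ observes $a$, and take $\epsilon=(\rho/(70T))^{1/4}$. Each round counted by $O$ has regret at least $1/2$. If the expected cost were below $\epsilon T/8$, then $\mathbb EO\le\epsilon T/4$ and $\mathbb P(\text{switch})\le1/4$, contradicting (7).

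In both cases, some realization of the flips attains the bound. $\square$

## B Omitted Details in Section 4

With full information, cover $S$ by one of its actions, choosing a free one if possible. In the inventory graph, cover $S$ by its highest level. If the lowest levels are the limited ones, this action is free unless $S\subseteq L$. Both cases give $\Gamma=\mu\epsilon$. If the highest levels are limited, the same cover has price at most $1+\mu\epsilon\le2$.

In the cops-and-robbers graph, any two actions cover $S$. Including a free one when possible gives price at most $1+2\mu\epsilon\le3$. In this graph, and in the inventory graph with its highest levels limited, a pair $\{l,u\}$ needs unit mass outside $u$. Hence $\Gamma\ge1$.

In apple tasting, the cheapest cover puts unit mass on the informative action. For $G=I$, the cheapest cover of $S$ is its indicator, so
$$\Gamma(\epsilon)=\max\{\epsilon K+|L|,\ \mu\epsilon(|U|+1)+1\}=\Theta(|L|+\mu\epsilon|U|).$$

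## C Auxiliary Lemmas

**Lemma C.1** (Harutyunyan et al., 2018). *In a directed graph with all self-loops and independence number $\alpha$, the set of all vertices has a cover of mass at most $2\alpha$.*

**Lemma C.2** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). *For $\eta$-exp-concave losses, the exponentially weighted average of $N$ experts has regret at most $(\log N)/\eta$. A sum of at most $k$ square losses on $[-1,1]$ is $1/(8k)$-exp-concave.*

**Lemma C.3** (Zhang et al., 2023). *SquareCB.G has expected regret $\tilde O(\sqrt{\alpha T\,\mathbf{Reg}_{\mathsf{Sq}}})$ on strongly observable graphs, and $\tilde O(d^{1/3}T^{2/3}\mathbf{Reg}_{\mathsf{Sq}}^{1/3}+\sqrt{\tilde\alpha T\,\mathbf{Reg}_{\mathsf{Sq}}})$ on weakly observable graphs.*
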